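# RECOGNIZING CLASSES OF FACET DEFINING INEQUALITIES OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem on facets usually concerns an infinite class of inequalities. We ask which such theorems can be decided, for packing and covering polytopes of bounded treewidth and inequalities with bounded positive integer coefficients. In this setting we construct a function, multilinear along a tree decomposition, that is nonzero exactly on the facets. For families obtained by stringing together blocks from a finite set, this leads to a complete characterization: the sets of words that index the facets are exactly the supports of rational series. It is decidable whether a condition stated in monadic second-order logic is *necessary* for an inequality to be facet defining. Whether such a condition is *sufficient* is undecidable, and no such condition is both. These two negative results hold for vertex packing in graphs of treewidth three, with a fixed bound on the coefficients, and for rank inequalities at a larger fixed treewidth. For graphs, three is best possible. We also show that on some of these facets, with $n$ variables, the $r$-reduction procedure of Balas needs $r=\Omega(n/\log n)$.

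## 1. Introduction

Let $H=(N,E)$ be a hypergraph with $n=|N|\ge1$ vertices, whose edges have at least two elements. A *packing* is a subset of $N$ that contains no edge. Let $P(H)$ be the convex hull of the incidence vectors of packings. This polytope is full dimensional. Every full dimensional polytope $\operatorname{conv}\{x\in\{0,1\}^n:Ax\le b\}$ with $A\ge0$ has this form, the edges being the minimal infeasible sets. When $H$ is a graph, $P(H)$ is its vertex packing polytope. Complementing the variables turns $P(H)$ into a set covering polytope, so all our results have a covering version.

An *instance* is a hypergraph with positive integer weights $\alpha_j$, $j\in N$. It stands for the inequality $\alpha x\le\alpha_0$, where $\alpha_0$ is the maximum weight of a packing, and for the face
$$F:=\{x\in P(H):\alpha x=\alpha_0\}.$$
The instance is *facet defining* if $\dim F=n-1$. For the reduction to positive coefficients, see Balas (1997, Theorem 16A). Unit weights give the *rank inequality*. The treewidth of $H$ is that of the graph joining two vertices whenever they share an edge. We write $\mathcal I(k,m)$ for the class of instances with treewidth at most $k$ and weights at most $m$.

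Recognizing a single facet is $D^p$-complete for vertex packing (Papadimitriou and Yannakakis (1984)) and for the knapsack polytope (Chen and Zhu (2022)). It is polynomial whenever optimization is (Edmonds, Lovász and Pulleyblank (1982)), and hence for bounded treewidth. What one usually wants, however, is a criterion that settles a whole class at once. Chvátal (1975) showed that the rank inequality of a graph is facet defining if the critical edges form a connected spanning subgraph. Sassano (1989) gave an analog for set covering. Balas and Zemel (1977) showed that it is necessary for every cutset to be critical. Balas (1997) generalized the conditions of Chvátal and Sassano by a procedure, called $r$-reduction, which certifies every facet if $r$ is unrestricted and is simple when $r$ is small.

We study the reach of such criteria. By a *condition* we mean a sentence of monadic second-order logic. It may quantify over vertices, edges and sets of these. It may test incidence, membership, whether a vertex has a given weight, and the size of a set modulo a given integer. We also allow the predicate $\operatorname{Max}(X,W)$, meaning that $X$ has maximum weight among the packings contained in $W$. The criteria of Chvátal and Sassano and the necessary criterion of Balas and Zemel are conditions in this sense. For example, an edge is critical if and only if two maximum packings differ by the exchange of its ends.

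Our results are as follows.

(a) Given $k$, $m$ and a condition, one can decide whether all facet defining instances in $\mathcal I(k,m)$ satisfy it, and whether all but finitely many do (Theorem 3).

(b) In a family made by stringing together blocks from a finite set, the facet defining members are those for which a certain entry of a product of integer matrices is nonzero. Conversely, every matrix product pattern of this kind is realized by rank inequalities of graphs (Theorem 11). When a single block is repeated, the facets therefore occur in an eventually periodic pattern (Corollary 12).

(c) There is a constant $m_0$ such that, for the graphs in $\mathcal I(3,m_0)$, it is undecidable whether a condition is sufficient for being facet defining, and no condition is necessary and sufficient. The same holds for rank inequalities at a larger fixed treewidth (Corollary 15).

(d) Both of these classes contain infinitely many facets whose certification by $r$-reduction requires $r=\Omega(n/\log n)$ (Theorem 17).

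For graphs, the treewidth in (c) cannot be lowered. By Boulala and Uhry (1979), the facet defining graphs of treewidth at most two are $K_1$, $K_2$ and the odd cycles, with equal weights. Barahona and Mahjoub (1994) described the polytope for graphs with no 4-wheel minor, a subclass of treewidth three.

The work closest to our positive results is that of Kolman, Koutecký and Tiwary (2015), who turn the automata of Courcelle (1990) into extended formulations. We use such automata to express the dimension of a face through a recognizable series, in the sense of Schützenberger (1961) and Berstel and Reutenauer (1982). Our decision procedures are not claimed to be efficient, and the constants are not optimized.

Section 2 deals with necessary conditions. Section 3 builds the gadgets for the converse, and Section 4 applies them to vertex packing. Section 5 treats treewidth three, and Section 6 returns to $r$-reduction.

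## 2. Necessary conditions

A *block* of arity $r\ge0$ is a hypergraph with one *upper list* and $r$ *lower lists*, each consisting of distinct vertices. The vertices outside the upper list are *owned* by the block and carry positive integer weights.

Fix a finite set of blocks. A *tree* is a rooted ordered tree whose nodes carry blocks, the arity being the number of children. It is *proper* if the root has an empty upper list, every other upper list has the length of the corresponding lower list of the parent, and some node owns a vertex. Identifying corresponding lists in a proper tree gives an instance, possibly with repeated edges. Each of its vertices is owned by exactly one node.

For a node $u$, let $T_u$ be its upper list and $N_u$ the set of vertices owned by $u$ or its descendants. Every edge that meets $N_u$ lies in $N_u\cup T_u$. A set $X\subseteq N$ is encoded by marking its elements in the blocks that own them.

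**Lemma 1.** *Given the blocks and a formula $\psi(X)$ of the logic above, one can construct a deterministic bottom-up finite automaton that accepts a tree marked with $X$ if and only if the tree is proper and $\psi(X)$ holds.*

*Proof.* For formulas without Max this is the theorem of Courcelle (1990). Tree automata are effectively closed under Boolean operations and projection, so it suffices to recognize that a packing $X\subseteq W$ is not of maximum weight in $W$. We use an exchange argument of the kind that establishes finite integer index (Bodlaender and van Antwerpen-de Fluiter (2001)).

Let $m$ bound the weights and $q$ the lengths of the lists. Choose a packing $Y\subseteq W$ heavier than $X$, with $X\triangle Y$ minimal. Then $\alpha(Y)-\alpha(X)\le m$, since otherwise an element of $Y\setminus X$ could be dropped. For a node $u$ put $\delta_u:=\alpha(Y\cap N_u)-\alpha(X\cap N_u)$ and
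$$Y':=(Y\cap N_u)\cup(X\cap Y\cap T_u)\cup\bigl(X\setminus(N_u\cup T_u)\bigr).$$
Define $Y''$ likewise, with $X$ and $Y$ interchanged. Both are packings in $W$, and
$$\alpha(Y')\ge\alpha(X)+\delta_u-mq,\qquad \alpha(Y'')\ge\alpha(Y)-\delta_u-mq.$$
Moreover $X\triangle Y'\subseteq X\triangle Y$ and $X\triangle Y''\subseteq(X\triangle Y)\setminus N_u$.

If $\delta_u<-mq$, then $Y''$ contradicts minimality. If $\delta_u>m(q+1)$, minimality gives $Y'=Y$, contradicting $\alpha(Y)-\alpha(X)\le m$. Hence $|\delta_u|\le m(q+1)$ for all $u$. A nondeterministic automaton can therefore guess $Y$, check that it is a packing in $W$, keep $\delta_u$ in its state, and test that $\delta_u>0$ at the root. □

A function $s$ on trees is *recognizable* if there are a finite dimensional rational vector space $\mathcal V$, a multilinear map $\varphi_B:\mathcal V^r\to\mathcal V$ for each block $B$ of arity $r$, and a linear form $\lambda$, such that $s(t)=\lambda(\varphi(t))$, where
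$$\varphi\bigl(B(t_1,\dots,t_r)\bigr):=\varphi_B\bigl(\varphi(t_1),\dots,\varphi(t_r)\bigr).$$

**Theorem 2.** *Given a finite set of blocks and a condition $\psi$, one can construct a recognizable function $s$ such that $s(t)\ne0$ if and only if $t$ is proper and its instance is facet defining and satisfies $\psi$.*

*Proof.* Take the automaton for "$\psi$ and $\operatorname{Max}(X,N)$", with state set $Q$. Since $\alpha_0>0$, the trees to be recognized are those that have an accepted marking and whose accepted markings span $\mathbf R^N$.

We first express this by a linear system with local equations. Give each node $u$ unknowns $y_u(q)$, $q\in Q$, and $\mu_u(1),\dots,\mu_u(p)$, where $p$ bounds the number of vertices owned by a block. The latter represent new weights on the vertices owned by $u$.

Let $R(t)$ be the set of states reached at the root of $t$ under all markings. For $U\subseteq R(t)$ we define a system $\mathcal S(t,U)$ recursively. Let $t=B(t_1,\dots,t_r)$ have root $u$ with children $u_1,\dots,u_r$. Consider a transition from $(q_1,\dots,q_r)$ to $q$ in which the set $J$ of vertices owned by $B$ is marked. Call it *useful* if $q_i\in R(t_i)$ for all $i$ and $q\in U$. Let $U_i$ consist of the states $q_i$ occurring in useful transitions. Then $\mathcal S(t,U)$ consists of the systems $\mathcal S(t_i,U_i)$, the equations
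$$y_u(q)=y_{u_1}(q_1)+\dots+y_{u_r}(q_r)+\sum_{j\in J}\mu_u(j)\tag{1}$$
for all useful transitions, and equations setting to zero the unused $\mu_u(j)$ and the $y_u(q)$ with $q\notin U$.

We claim that a weighting $\mu$ extends to a solution if and only if, for each $q\in U$, all markings leading to $q$ have the same $\mu$-weight. We also claim that the extension is then unique and that $y_u(q)$ is this weight. If $\mu$ extends, both assertions follow from (1) by induction. Conversely, suppose $\mu$ has the stated property. Two markings of $t_i$ leading to the same state of $U_i$ can be completed, in the same way, to markings of $t$ leading to the same state of $U$. So the property holds for each $(t_i,U_i)$, and induction gives the extension.

Now let $U$ be the set of accepting states in $R(t)$, and suppose $U\neq\emptyset$. Add the equations
$$y_u(q)=0,\qquad q\in Q,\tag{2}$$
at the root. By the claim, the resulting system has full column rank if and only if the accepted markings span $\mathbf R^N$.

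We test the rank by a sum of squared minors. A related use of determinants on tree decompositions appears in Bodlaender, Cygan, Kratsch and Nederlof (2015). Take the exterior algebra with two generators $z^+,z^-$ for every unknown $z$, and work in its even part, which is commutative. For an equation $a$ of the form $\sum a_zz=0$, and for a node $v$, put
$$\langle a\rangle:=1+\Bigl(\sum a_zz^+\Bigr)\Bigl(\sum a_zz^-\Bigr),\qquad \omega_v:=\prod_{z\text{ at }v}z^+z^-.$$
Suppose there are $D$ unknowns. In the expansion of $\prod_a\langle a\rangle$, each set of $D$ equations contributes the square of its determinant to the coefficient of $\prod_v\omega_v$, and nothing else contributes. So this coefficient is nonzero if and only if the rank is $D$.

Let $h(t,U)$ be the coefficient of $\prod_{v\ne u}\omega_v$ in the product of the $\langle a\rangle$ over $\mathcal S(t,U)$. It belongs to the fixed algebra $\Lambda$ of even elements in the generators of one node. The equations introduced at $u$ involve only $u$ and its children. Hence $h(t,U)$ is the coefficient of $\omega_{u_1}\cdots\omega_{u_r}$ in
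$$\prod_{a\text{ introduced at }u}\langle a\rangle\cdot\prod_{i=1}^r h(t_i,U_i).\tag{3}$$
This is multilinear in the $h(t_i,U_i)$. Both the multilinear map and the sets $U_i$ depend only on $B$, $U$ and $R(t_1),\dots,R(t_r)$.

Let $\mathcal V$ be the direct sum of copies of $\Lambda$ indexed by the pairs $U\subseteq R\subseteq Q$. Let $\varphi(t)$ have component $h(t,U)$ at $(R(t),U)$, and zero when $R\ne R(t)$. To obtain the $(R,U)$-component of $\varphi_B$, sum the maps (3) over all $(R_1,\dots,R_r)$ that yield $R$, applying each to the components $(R_i,U_i)$ of the arguments.

Finally, $\lambda$ sums the components in which $U$ is the set of accepting states of $R$ and is nonempty, multiplies by the factors $\langle a\rangle$ of (2), and extracts the coefficient of $\omega_u$. □

**Theorem 3.** *Given $k$, $m$ and a condition $\psi$, one can decide whether the set of facet defining instances in $\mathcal I(k,m)$ that violate $\psi$ is empty, finite or infinite, up to isomorphism. If it is finite, one can list it.*

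*Proof.* Use all blocks without repeated edges that have at most $k+1$ vertices, weights at most $m$ and arity at most two, and that own a vertex if their arity is less than two. Their proper trees give instances of treewidth at most $k$ with weights at most $m$.

Every member of $\mathcal I(k,m)$ arises in this way. Take a tree decomposition with nonempty bags in which no bag is contained in that of its parent, and replace each node with more than two children by several binary nodes. Also, a tree for an instance with $n$ vertices has at most $2n$ nodes, so each instance has only finitely many trees.

Apply Theorem 2 to the condition "$\psi$ fails and no edge is repeated". It remains to examine the support of $s$, which is standard linear algebra. The spans of the vectors $\varphi(t)$ over trees of height at most $j$ increase with $j$, and each is computable from the preceding one. So they stabilize at a computable space $\mathcal V_*$. The spans over trees of height at least $j$ decrease with $j$, and each is computable from the preceding one and $\mathcal V_*$. So they stabilize, at a computable index $j_0$, at a space $\mathcal V^*$.

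The support is empty if and only if $\lambda$ vanishes on $\mathcal V_*$. It is finite if and only if $\lambda$ vanishes on $\mathcal V^*$, and then its trees have height less than $j_0$. □

A *chain* over a finite alphabet $\Sigma$ consists of a *head* block of arity zero, a block of arity one for each letter, and a *tail* block of arity one with empty upper list. All other lists have the same length. A word $w=w_1\cdots w_l$ gives an instance $I_w$ by stacking the head, the blocks of $w_1,\dots,w_l$, and the tail. The *facet language* of the chain is the set of words $w$ for which $I_w$ is facet defining.

A set $L\subseteq\Sigma^*$ is the *support of a rational series* if
$$L=\{w:\ u\,M_{w_l}\cdots M_{w_1}v\ne0\}\tag{4}$$
for some integer $d\times d$ matrices indexed by $\Sigma$, an integer row vector $u$ and an integer column vector $v$. Clearing denominators in Theorem 2 gives the following.

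**Corollary 4.** *The facet language of a chain has the form (4), and the data in (4) can be computed.*

## 3. Rigid gadgets

For the converse it is convenient to work first with quadratic functions of variables $z_i\in\{-1,1\}$. We often use the same letter for a vertex and its variable. We write $g\equiv g'$ if $g-g'$ is affine, and $\partial_cg$ for the coefficient of $c$ in the multilinear expansion of $g$.

Consider a loopless graph $\Gamma$, with parallel edges allowed, and a set $S$ of *terminals*. The other vertices are *interior*, and none of them may be isolated. A *weighting* $\mu$ assigns real numbers to the edges and to the interior vertices. It defines
$$f_\mu(z):=\sum_{e=ij}\mu_ez_iz_j+\sum_{i\notin S}\mu_iz_i .$$
Fix a rational weighting $\gamma$ that is nonzero on every edge. The *value function* is the maximum of $f_\gamma$ over the interior variables, as a function of the terminals. Let $Z$ be the set of all points that attain this maximum for their own terminal values. We call $\Gamma$, with $\gamma$, a *gadget* if
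$$\text{for every edge } ij, \text{ all four values of }(z_i,z_j)\text{ occur in }Z.\tag{5}$$

Let $K(\Gamma)$ be the space of weightings $\mu$ for which the restriction of $f_\mu$ to $Z$ is a function $\tau(\mu)$ of the terminals alone. It contains $\gamma$. A gadget with at least one edge is *rigid* if $\gamma$ spans $K(\Gamma)$. A gadget is *narrow* if it has at most three terminals and a tree decomposition of width at most three in which one bag contains all the terminals.

A function $g$ is *rigid*, or *narrowly rigid*, if it differs by an affine function from the value function of a rigid, or narrow and rigid, gadget. Both properties are preserved by positive rational scaling, and by permuting or negating variables.

Let $\Gamma_1,\dots,\Gamma_p$ be gadgets with value functions $g_j$ and terminal sets $S_j\subseteq W$. Suppose their interiors are disjoint from each other and from $W$. We *compose* them by taking their union, choosing terminals $S\subseteq W$, and weighting the vertices of $W\setminus S$ by the coefficients of a linear function $\ell$. In each use below, every $c\in W\setminus S$ has some $\partial_cg_j$ nonconstant, so $c$ is not isolated. Let $Y\subseteq\{-1,1\}^W$ consist of the points that maximize $\sum g_j+\ell$ for their values on $S$.

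**Lemma 5.** *Suppose $Y$ projects onto $\{-1,1\}^{S_j}$ for every $j$. Then the composition $\Gamma$ is a gadget. The space $K(\Gamma)$ consists of the weightings $(\mu^1,\dots,\mu^p,\ell')$ such that $\mu^j\in K(\Gamma_j)$ for all $j$ and the restriction of $\sum\tau(\mu^j)+\ell'$ to $Y$ depends only on $S$. If all $\Gamma_j$ are narrow, $|W|\le4$ and $|S|\le3$, then $\Gamma$ is narrow.*

*Proof.* A point is optimal for $\Gamma$ if and only if its restriction to $W$ lies in $Y$ and its restriction to each $\Gamma_j$ is optimal. So every optimal point of $\Gamma_j$ extends to one of $\Gamma$, which gives (5). Two optimal points of $\Gamma_j$ with equal terminal values can be extended in the same way. This forces $\mu^j\in K(\Gamma_j)$, and the description of $K(\Gamma)$ follows. For the last statement, attach the given decompositions to a new bag $W$. □

Linear terms in $W\setminus S$ can be absorbed into $\ell$ and $\ell'$, and affine functions of $S$ play no role. We may therefore compute up to $\equiv$.

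One case occurs often. If $\sum g_j$ is equivalent to a function of $S$, we choose $\ell$ so that $Y$ is the whole cube. Then $K(\Gamma)$ is isomorphic to the space of tuples $(\mu^j)$, $\mu^j\in K(\Gamma_j)$, for which $\sum\tau(\mu^j)$ is equivalent to a function of $S$. We call this a *free* composition.

**Lemma 6.** *The functions $\pm ab$ are narrowly rigid. The function $\prod_{i=1}^q(1+z_i)$ is rigid for $q\ge2$, and narrowly rigid for $q=3$.*

*Proof.* For $\pm ab$ use a single edge. For the product use the star of Freedman and Drineas (2005), with one interior vertex $c$ and $f_\gamma=c\,h$, where $h:=\sum z_i-q+2$. Now $h=2$ if no $z_i$ is negative, $h=0$ if exactly one is, and $h<0$ otherwise. So $|h|+h$ is a positive multiple of the product.

Both values of $c$ are optimal at the $q$ points with $h=0$, which gives (5). These points impose on $\mu\in K$ the equations $\sum_j\mu_{cj}-2\mu_{ci}+\mu_c=0$, $i=1,\dots,q$. Their solutions are the multiples of $\gamma$. □

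The next lemma ties the free multipliers of two rigid gadgets together without increasing the width.

**Lemma 7.** *Let $g,g'$ be narrowly rigid functions of $a,b,c$, with $\partial_c(g+g')$ nonconstant. Suppose $\partial_cg$ takes different values at two maximizers, or at two minimizers, of $\partial_c(g+g')$. Then $g+g'$ is narrowly rigid.*

*Proof.* After adding a multiple of $c$ to $g'$, write $g+g'=g_0(a,b)+c\,p(a,b)$ with $\max p=-\min p=\theta>0$. Compose the two gadgets with an edge $cd$ of weight $\theta$, taking $a,b,d$ as terminals. We must maximize $c(p+\theta d)$, so
$$Y=\{c=d\}\cup\{p=-\theta d\}.\tag{6}$$
This projects onto all values of $(a,b,c)$ and of $(c,d)$, so Lemma 5 applies. The value function is equivalent to $(g+g')(a,b,d)$.

An element of $K$ corresponds to a function $\lambda_1g+\lambda_2g'+\lambda_3\theta cd+\kappa c$ whose coefficient of $c$ vanishes wherever $p=-\theta d$. Subtracting a multiple of $\gamma$, assume $\lambda_2=0$. Then
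$$\lambda_1\partial_cg+\lambda_3\theta d+\kappa=0$$
at the maximizers of $p$ with $d=-1$, and at the minimizers with $d=1$. The hypothesis gives $\lambda_1=0$. The two values of $d$ then give $\lambda_3=\kappa=0$. □

**Lemma 8.** *For every integer $j\ge0$ and all choices of signs, the functions $\pm ab\pm j\,ac$ and $\pm abc\pm ab\pm j\,ac$ are narrowly rigid.*

*Proof.* Negating variables produces all sign patterns, so it suffices to treat $U_j:=ab+j\,ac$ and $V_j:=abc+ab+j\,ac$. Lemma 6 covers $U_0$. We apply Lemma 7 in three ways.

First take $g=(1+a)(1+b)(1+c)$ and $g'=(1-a)(1-b)(1+c)$. Their sum is $2(1+ab)(1+c)\equiv2V_0$. Its coefficient of $c$ is largest at $(a,b)=(1,1)$ and $(-1,-1)$, where $\partial_cg$ equals $4$ and $0$. This gives $V_0$, and hence also $\pm abc+ac$.

Next, $V_{j+1}=U_j+(abc+ac)$. The function $\partial_aV_{j+1}=bc+b+(j+1)c$ attains its minimum at both points with $c=-1$, and $\partial_aU_j=b+jc$ distinguishes them.

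Finally, $U_{j+1}=V_j+(-abc+ac)$. The function $\partial_bU_{j+1}=a$ attains its maximum at both points with $a=1$, and $\partial_bV_j=ac+a$ distinguishes them. Induction on $j$ completes the proof. □

**Lemma 9.** *Every rational-valued function on $\{-1,1\}^S$ that is not affine is rigid.*

*Proof.* We first show that $\theta cd\pm yz$ is rigid for every positive rational $\theta=i/j$. Freely compose rigid gadgets for
$$i\,cd+de,\qquad -de+ey,\qquad -ey\pm j\,yz,$$
making $e$ interior. A combination of these functions is equivalent to a function not involving $e$ only if its three multipliers agree. So the composition is rigid.

Next let $g$ be rigid and not affine, and let $y,z$ be new variables. We show that $g\pm yz$ is rigid. Choose a variable $c$ with $\partial_cg$ nonconstant, and write $g\equiv g_0+cp$ with $\max p=-\min p=\theta>0$. Compose with the gadget for $\theta cd\pm yz$, where $d$ is new, making $c$ interior. The set $Y$ is again (6), so Lemma 5 applies. The value function is equivalent to $g\pm yz$ with $c$ renamed $d$. An element of $K$ satisfies $\lambda_1p+\lambda_2\theta d+\kappa=0$ wherever $p=-\theta d$. Hence $\lambda_1=\lambda_2$ and $\kappa=0$, as required.

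Now let $g,g'$ be rigid and not affine. Freely compose the gadgets for $g+yz$ and $g'-yz$, making $y,z$ interior. Their multipliers must agree, so $g+g'$ is rigid.

Finally, any rational function on the cube is equivalent to a positive rational combination of indicator functions of points. These are rigid by Lemma 6. Choose such a combination with the fewest terms. No nonempty subsum is affine, so the terms can be added one at a time. □

## 4. Application to vertex packing

We pass from quadratic functions to packings by a variant of a classical construction (see Boros and Hammer (2002)), and then to unit weights by substitution, as in Chvátal (1975).

Let $\Gamma$ be a nonempty gadget without terminals, scaled so that $\gamma$ is integral. Form a weighted graph $G(\Gamma)$ by subdividing each edge $e$ once if $\gamma_e>0$ and twice if $\gamma_e<0$. The new vertices on $e$ get weight $4|\gamma_e|$. An old vertex $i$ gets weight
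$$\alpha_i:=2\gamma_i+2\sum_{e\ni i}|\gamma_e|.$$
Form $G^*(\Gamma)$, with unit weights, by replacing each vertex $j$ of $G(\Gamma)$ with a cycle of length $2\alpha_j+1$, and completely joining the cycles of adjacent vertices.

**Lemma 10.** *The weights of $G(\Gamma)$ are positive. For both $G(\Gamma)$ and $G^*(\Gamma)$ we have $n-\dim F=\dim K(\Gamma)$.*

*Proof.* Let $z_i=1$ mean that the old vertex $i$ is in the packing. Given $z$, a best choice on the path replacing $e=ij$ has weight
$$\gamma_e(1-z_i)(1-z_j)\ \text{ if }\gamma_e>0,\qquad |\gamma_e|\bigl(4-(1+z_i)(1+z_j)\bigr)\ \text{ if }\gamma_e<0.$$
The choice is unique unless $\gamma_e<0$ and $z_i=z_j=-1$, when either new vertex may be taken. The total weight is $f_\gamma(z)$ plus a constant. So the maximum weight packings are the best completions of the points of $Z$. By (5), every vertex lies in one of them.

For an edge $e=ij$, use (5) to choose $z\in Z$ with $z_i=1$ and $z_j=-\operatorname{sign}\gamma_e$. In a corresponding packing, $i$ can be exchanged for its neighbor on the path of $e$. Hence $\alpha_i\ge4|\gamma_e|>0$.

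The number $n-\dim F$ is the dimension of the space of vectors $\beta$ for which $\beta x$ is constant on $F$. By (5) and the tie noted above, such a $\beta$ has a common value $\beta_e$ on the new vertices of each edge $e$. Vectors with this last property correspond bijectively to weightings $\mu$, by
$$\mu_e=\tfrac14\beta_e\operatorname{sign}\gamma_e,\qquad \mu_i=\tfrac12\beta_i-\tfrac14\sum_{e\ni i}\beta_e.\tag{7}$$
Under (7), $\beta x$ equals $f_\mu(z)$ plus a constant on all best completions. This proves the formula for $G(\Gamma)$.

A maximum packing of $G^*(\Gamma)$ is obtained by choosing a maximum weight packing of $G(\Gamma)$ and a maximum packing in each of its cycles. The ends of any edge of an odd cycle can be exchanged in a suitable maximum packing of that cycle. So a vector whose sum is constant on these packings has equal entries on each cycle, say $\beta_j/\alpha_j$ on the cycle of $j$. The remaining requirement is precisely that $\beta x$ be constant on the face for $G(\Gamma)$. □

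**Theorem 11.** *A set $L\subseteq\Sigma^*$ is the facet language of a chain if and only if it is the support of a rational series. Given the data in (4), one can construct a chain of graphs with unit weights for which $\dim F=n-1$ when $w\in L$, and $\dim F=n-2$ otherwise.*

*Proof.* Necessity is Corollary 4. For sufficiency we may assume $v\neq0$, since the empty set also has such a representation.

Take a set $S$ of variables large enough to have distinct monomials $e_0,e_1,\dots,e_d$ of degree at least two, with $e_0$ the product of all the variables. For a vector $\xi$ write $e(\xi):=\sum_{j=1}^d\xi_je_j$. Primes denote the same functions on a second copy of $S$.

Suppose $h_0,\dots,h_p$ are rational functions that are linearly independent modulo affine functions. By Lemma 9 there are rigid gadgets for $h_1,\dots,h_p$ and for $h_0-\sum_{j\ge1}h_j$. Their union, which we call a *piece*, has value function equivalent to $h_0$. The map $\tau$ takes its space $K$ isomorphically onto the span of $h_0,\dots,h_p$, modulo affine functions. We use three kinds of pieces, with $h_0$ listed first:

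- a starting piece, for $e_0$ and $e(v)$;
- for a matrix $M$ with columns $M^j$, a piece $A_M$ for $e_0'-e_0$ and the functions $e'(M^j)-e_j$, $j=1,\dots,d$;
- a final piece, for $-e_0$ and the functions $-e(\xi)$, with $\xi$ running over a rational basis of $\{\xi:u\xi=0\}$.

For a word $w$, place in a row the starting piece, the pieces for $M_{w_1},\dots,M_{w_l}$, and the final piece, with consecutive pieces sharing a copy of $S$. Between every two of them insert two pieces for the identity matrix. The value functions cancel, so we can compose freely to a gadget $\Gamma_w$ without terminals.

An element of $K(\Gamma_w)$ is a choice of one function from each span such that the sum is zero. Comparing coefficients of $e_0$ shows that the multipliers of all the $h_0$ are equal. This accounts for one dimension. If $e(v)$ has multiplier $\lambda$, the other monomials successively force the vectors $\lambda v,\ \lambda M_{w_1}v,\ \dots$, and the final piece requires $\lambda\,uM_{w_l}\cdots M_{w_1}v=0$. So $\dim K(\Gamma_w)$ is one if $w\in L$ and two otherwise.

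Cut the row in the middle of each inserted pair. The weight and the incident edges of a vertex in a copy of $S$ are determined by the two adjacent pieces, so at the cuts they do not depend on $w$. Only finitely many weights occur, and one scaling makes them all integral. Thus the graphs $G^*(\Gamma_w)$ are the instances of a chain, whose lists are the vertices of the cycles at the cuts. Lemma 10 gives the dimensions. □

The right-hand side $\alpha_0$ in this construction is a sum of constants, one for each block. Validity and tightness are therefore never in question, and only the dimension of the face varies.

Chains with a single letter include the cycles, their fixed powers, and the circulant covering problems with a fixed row pattern. The parity and divisibility conditions familiar from such families have a general explanation. Recall that the *Skolem problem* asks whether a given integer linear recurrence sequence has a zero term.

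**Corollary 12.** *For a chain with one letter, the set of lengths $l$ that give a facet is eventually periodic. Deciding whether some member of such a chain fails to be facet defining is equivalent to the Skolem problem, even for rank inequalities of graphs.*

*Proof.* The sequences $uM^lv$ with integer data are exactly the integer linear recurrence sequences. By the Skolem–Mahler–Lech theorem (Lech (1953)), the zeros of such a sequence form the union of a finite set and finitely many arithmetic progressions. Corollary 4 and Theorem 11 give the two reductions. □

The recent preprints [21, 22] announce algorithms that compute these zero sets. Granting them, the facets in any chain with one letter can be determined completely. We do not use these announcements.

**Example 1.** Let $p$ be an integer polynomial with one variable for each letter. Work in the space of polynomials of degree at most $\deg p$. Take $v=p$, let each letter shift its variable by one, and let $u$ evaluate at the origin. We obtain rank inequalities that fail to be facet defining exactly when the numbers of blocks of the various kinds solve the equation $p=0$.

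## 5. The case of treewidth three

The functions of three variables, modulo affine functions, form a space of dimension four. We use one dimension for the inequality itself and the other three as registers.

Say that a narrow gadget with terminals $(a_1,a_2,a_3)$ *stores* $\xi\in\mathbf Z^3$ if its value function is equivalent to $a_1a_2a_3$ and $K$ has a basis $\gamma,\mu$ with
$$\tau(\mu)\equiv\xi_1a_2a_3+\xi_2a_1a_3+\xi_3a_1a_2 .$$

**Lemma 13.** *Let $\{i,j,k\}=\{1,2,3\}$, and let $\rho,\sigma$ be integers. Suppose $\Gamma$ stores $\xi$. By attaching three rigid gadgets that depend only on $\rho$ and $\sigma$, and replacing $a_k$ by a new terminal, one obtains a narrow gadget that stores the result of the step*
$$\xi_i\leftarrow\rho\,\xi_i+\sigma\,\xi_j.\tag{8}$$

*Proof.* Write $a=a_j$, $b=a_i$, $c=a_k$, and let $d$ be new. By Lemma 8 there are narrow rigid gadgets on $\{a,c,d\}$ for
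$$g_1=-ac+\rho\,ad,\qquad g_2=acd+cd+\sigma\,ad,\qquad g_3=-acd+ac-(\rho+\sigma)\,ad .$$
Compose them with $\Gamma$, making $c$ interior. Since $g_1+g_2+g_3=cd$, we maximize $c(ab+d)$. Hence
$$Y=\{c=d\}\cup\{d=-ab\},$$
and the maximum is $1+abd$. The first part of $Y$ projects onto all values of $(a,b,c)$, and the second onto all values of $(a,c,d)$. So Lemma 5 applies, and the new gadget is narrow.

Let $\nu\in K(\Gamma)$, with $\tau(\nu)\equiv t\,abc+x\,ac+y\,bc+z\,ab$ for scalars $t,x,y,z$. Add $\lambda_1g_1+\lambda_2g_2+\lambda_3g_3+\kappa c$. The coefficient of $c$ in the sum is
$$C=t\,ab+(x+\lambda_3-\lambda_1)\,a+y\,b+(\lambda_2-\lambda_3)\,ad+\lambda_2\,d+\kappa .$$
It must vanish when $d=-ab$, in which case $ad=-b$. As $1,a,b,ab$ are linearly independent, this says
$$\lambda_1=t-y+x,\qquad\lambda_2=t,\qquad\lambda_3=t-y,\qquad\kappa=0.\tag{9}$$
Thus every $\nu$ has exactly one extension to the new space $K$.

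With (9) we have $C=t(ab+d)+y(b+ad)$, and the terms without $c$ add up to $z\,ab+(\rho x+\sigma y)\,ad$. Setting $c=d$, we find that the extension has
$$\tau\equiv t\,abd+(\rho x+\sigma y)\,ad+y\,bd+z\,ab .$$
This is the step (8). □

A *program* is a word whose letters are the finitely many steps (8) with $|\rho|,|\sigma|\le2$. Its *output* is the final value of $\xi_1$ when the steps are applied to $(1,0,0)$.

**Theorem 14.** *There are a constant $m_0$ and a chain of graphs in $\mathcal I(3,m_0)$, whose words are the programs, such that $\dim F=n-1$ if the output is nonzero and $\dim F=n-2$ otherwise. Its blocks are connected, and their upper and lower lists are disjoint. There is also such a chain in $\mathcal I(k_0,1)$, where $k_0:=8m_0+3$.*

*Proof.* Start with the union of narrow rigid gadgets for
$$\tfrac12(a_1a_2a_3+a_2a_3)\quad\text{and}\quad\tfrac12(a_1a_2a_3-a_2a_3).\tag{10}$$
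It stores $(1,0,0)$, with $\mu=\gamma$ on the first gadget and $\mu=-\gamma$ on the second.

Carry out the program by Lemma 13. An *idle round* consists of three steps with $(\rho,\sigma)=(1,0)$ and $(k,j)=(1,2),(2,3),(3,1)$. It renews all three terminals and leaves $\xi$ unchanged. Insert two idle rounds at the start and after each step of the program.

At the end, compose freely with narrow rigid gadgets for
$$\tfrac13(-a_1a_2a_3+a_1a_3+a_1a_2),\quad \tfrac13(-a_1a_2a_3-a_1a_3),\quad \tfrac13(-a_1a_2a_3-a_1a_2),\tag{11}$$
leaving no terminals. These functions add up to $-a_1a_2a_3$, and they form a basis of the span of $a_1a_2a_3$, $a_1a_3$ and $a_1a_2$. So a weighting in the span of $\gamma,\mu$ extends, uniquely, if and only if $a_2a_3$ has coefficient zero in its image under $\tau$. The resulting gadget $\Gamma$ therefore has $\dim K(\Gamma)=1$ if the output is nonzero, and $\dim K(\Gamma)=2$ otherwise. It has treewidth at most three, and so does its subdivision $G(\Gamma)$.

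The weight given to a former terminal merely cancels its linear terms in the value functions of the rigid gadgets attached to it. Hence cutting between each inserted pair of idle rounds gives blocks from a fixed finite set, with disjoint upper and lower lists. After one common scaling, their weights are integers bounded by a constant $m_0$.

The edges of a rigid gadget form a connected graph, since the restriction of $\gamma$ to a component lies in $K$. So the gadget for $g_2$ connects $a,c,d$, and an idle round connects all its old and new terminals. It follows that the blocks are connected.

Lemma 10 now proves the first assertion. For the second use $G^*(\Gamma)$, putting the edges of each cycle in the block that owns it. Each bag grows to at most $4(2m_0+1)$ vertices. □

**Corollary 15.** *Let $\mathcal G$ be the class of graphs in $\mathcal I(3,m_0)$, or the class of graphs in $\mathcal I(k_0,1)$.*

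(i) *It is undecidable whether every member of $\mathcal G$ that satisfies a given condition is facet defining. The set of such sufficient conditions is not even recursively enumerable.*

(ii) *No condition holds for exactly the facet defining members of $\mathcal G$.*

*Proof.* Given pairs $(x_1,y_1),\dots,(x_p,y_p)$ of binary words, it is undecidable whether $x_{i_1}\cdots x_{i_l}=y_{i_1}\cdots y_{i_l}$ for some nonempty sequence of indices (Post (1946)). We encode words by numbers, following Paterson (1970).

Begin with the steps $\xi_2\leftarrow\xi_2+\xi_1$ and $\xi_3\leftarrow\xi_3+\xi_1$. For an index $i$, perform $\xi_2\leftarrow2\xi_2+\varepsilon\xi_1$ for the successive digits $\varepsilon$ of $x_i$, and do the same with $\xi_3$ and $y_i$. End with $\xi_1\leftarrow\xi_2$ and $\xi_1\leftarrow\xi_1-\xi_3$. The output is the difference of the binary numbers $1x_{i_1}\cdots x_{i_l}$ and $1y_{i_1}\cdots y_{i_l}$. Merging the blocks of Theorem 14 accordingly gives a chain over $\{1,\dots,p\}$. A nonempty word fails to give a facet exactly when it solves the correspondence problem.

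The instances of the nonempty words are described by a condition. It asserts that the graph is connected, and that its edges can be colored by residues modulo three and its vertices labeled by list positions, so that the following hold.

1. No vertex meets all three colors.
2. Each component of a color class is a copy of a block, weights included. Its lower list consists of its vertices that meet the preceding color, and its upper list of those that meet the next color.
3. Each nonempty upper list is the lower list of a component, and conversely.
4. The head occurs, and so does the block of some letter.

The blocks are finitely many fixed graphs, so all this is expressible. Coloring the blocks of $I_w$ by position shows that $I_w$ satisfies the condition. Conversely, items 1–3 arrange the components in a path or a cycle, and item 4 makes it a path that spells a nonempty word.

This proves undecidability. The conditions that are not sufficient can be enumerated by searching for counterexamples, so the sufficient ones cannot be enumerated.

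If a condition $\chi$ characterized the facets, then $\psi$ would be sufficient exactly when no member of $\mathcal G$ satisfies $\psi\wedge\neg\chi$. By Lemma 1, with the blocks used in Theorem 3, this is an emptiness test for a finite automaton. That contradicts (i). □

By (i), any sound method with mechanically checkable proofs must miss some true facet theorem for graphs of treewidth three. For graphs of treewidth two, the theorem of Boulala and Uhry supplies a condition $\chi$, and the last argument shows that sufficiency is decidable.

**Example 2.** Let the head perform $\xi_2\leftarrow\xi_2+\xi_1$ and then double $\xi_1$ one hundred times. Let the only letter be $\xi_1\leftarrow\xi_1-\xi_2$. In this periodic family of treewidth three, every member is facet defining except the one with $l=2^{100}$.

## 6. Application to $r$-reduction

We recall the operation of Balas (1997). For a partition $\pi=\{N_1,\dots,N_s\}$ of $N$, the *pattern* of $x$ has entries $\pi_k(x):=\sum_{j\in N_k}\alpha_jx_j$. Suppose that $r$ of the 0-1 points of $F$ have linearly independent patterns which agree outside a set $R$ of $r$ classes. An *$r$-reduction* then merges these classes. By Corollary 10 of that paper, $F$ is a facet if and only if a sequence of reductions leads from the partition into singletons to $\{N\}$. We call such a sequence *complete*, and we allow the points to be chosen afresh at each step.

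Since patterns involve unbounded sums, Corollary 15(ii) does not apply to this procedure. There is, however, an arithmetic obstruction to small $r$.

**Lemma 16.** *Let $p$ be a prime dividing no $\alpha_j$. Suppose $\beta\in\mathbf Z^N$ is not a multiple of $\alpha$ modulo $p$, but $\beta x$ is constant modulo $p$ on the 0-1 points of $F$. Then every complete sequence contains an $r$-reduction with $(2\alpha_0)^{r-1}\ge p$.*

*Proof.* Suppose not. We show by induction that on each current class $N_k$ we have $\beta_j=\lambda_k\alpha_j$ modulo $p$ for some $\lambda_k$. This holds for singletons, and for $\{N\}$ it contradicts the hypothesis.

Consider a reduction using $x^1,\dots,x^r$. The vectors $\pi(x^i)-\pi(x^1)$, $i=2,\dots,r$, are integral, linearly independent and supported on $R$. Each has coordinate sum zero and $\ell_1$-norm at most $2\alpha_0$. So their matrix has a nonzero minor of order $r-1$ whose absolute value is at most $(2\alpha_0)^{r-1}<p$. Its kernel in $\mathbf F_p^R$ is therefore spanned by the all-ones vector.

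The vector $(\lambda_k)_{k\in R}$ lies in this kernel, because $p$ divides $\beta(x^i-x^1)$. So the $\lambda_k$ agree on the merged class. □

**Theorem 17.** *There is a constant $c>0$ such that each of $\mathcal I(3,m_0)$ and $\mathcal I(k_0,1)$ contains facet defining graphs with arbitrarily many vertices $n$, for which every complete sequence contains an $r$-reduction with $r\ge c\,n/\log n$.*

*Proof.* Let $p$ be a large prime. Take the program that performs $\xi_2\leftarrow\xi_2+\xi_1$, and then $\xi_1\leftarrow2\xi_1+\varepsilon\xi_2$ for each binary digit $\varepsilon$ of $p$ after the first. Its output is $p$. By Theorem 14 its instance is facet defining, with $n=\Theta(\log p)$.

Let $\mu$ be the stored weighting just before the gadgets (11) are attached. Extend it to these gadgets, and to the last three terminals, so as to cancel the terms $\xi_2a_1a_3$, $\xi_3a_1a_2$ and all linear terms. Then
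$$f_\mu=p\,a_2a_3+\text{constant}\quad\text{on }Z.$$
By (9), (10) and (11), $\mu$ is an integer multiple of $\gamma$ on each attached rigid gadget. Its remaining entries cancel linear terms, and so are integer combinations of a fixed finite set of rationals. Hence all its denominators divide a constant independent of $p$.

Pass to $G(\Gamma)$ by (7), and clear denominators with a constant factor. We obtain an integer vector $\beta$ for which $\beta x$ is constant modulo $p$ on the 0-1 points of $F$. On the subdividing vertices of the two gadgets (10), the ratios $\beta_j/\alpha_j$ are opposite nonzero constants independent of $p$. So for large $p$, the vector $\beta$ is not a multiple of $\alpha$ modulo $p$. For $G^*(\Gamma)$, give each vertex on the cycle of $j$ the coefficient $m_0!\,\beta_j/\alpha_j$. This vector has the same two properties.

In both cases $\alpha_0\le m_0n$. By Lemma 16, some reduction has $r\ge\log p/\log(2m_0n)$, which is $\Omega(n/\log n)$. □

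Since $r\le n$ always, this bound is best possible up to the logarithmic factor.
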